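# Linear Bilevel Optimization with an Interval Follower Matrix: The Wait-and-See Problem Is ∃∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of optimistic robust linear bilevel problems with bounded continuous variables and a wait-and-see follower under interval and budgeted uncertainty. If entries of the follower's own constraint matrix vary independently in intervals, the problem is complete for the existential-universal theory of the reals. This holds even if the follower is always feasible and the leader's worst-case cost takes only the values 0 and 1. Under the same uncertainty, the two-stage robust problem is a linear program. If the follower's matrix is certain, budgeted uncertainty in the coefficients of the leader's variables makes the problem complete for the existential theory of the reals with an NP oracle, already for budget one. It is $\Sigma_2^p$-complete if, in addition, the budget is dropped or these coefficients are certain. The reductions also give unconditional limits for column-and-constraint generation in rational arithmetic.

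*2020 Mathematics Subject Classification.* 90C17, 90C60, 68Q17, 91A65.

*Key words and phrases.* robust bilevel optimization, interval uncertainty, budgeted uncertainty, computational complexity, theory of the reals.

## 1. Introduction

Exact methods for linear bilevel optimization rely on the fact that the problem is combinatorial. Once an optimal basis of the follower is fixed, a linear program remains. Hence, the problem belongs to NP and has a mixed-integer linear reformulation of polynomial size (Buchheim 2023). We ask whether this remains true in some form under uncertainty. We consider the wait-and-see model (Beck et al. 2023), in which the leader moves first, an adversary then selects a scenario, and the follower responds to both.

Lefebvre and Thürauf (2026) analyze a column-and-constraint generation (CCG) method for this model. For a linear follower, all of its subproblems can be solved as mixed-integer linear problems. With continuous leader decisions and polyhedral uncertainty, they prove finite termination for every tolerance $\varepsilon>0$, provided that the follower's matrix and objective are certain. They admit uncertainty in these data only if the leader has finitely many decisions. This leaves two questions. Can such a method be made exact? Can it handle an uncertain follower matrix, at least approximately?

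There are reasons to expect positive answers for interval uncertainty. If both players have the same objective, waiting has no value because the uncertainty is constraint-wise, and the problem is a linear program (Ben-Tal et al. 2004). If the follower decides here and now and must be feasible for all matrices in the intervals, one obtains an ordinary linear bilevel problem. We show that the wait-and-see bilevel problem is instead as hard as min-max optimization of arbitrary polynomials. For CCG in rational arithmetic, both questions have a negative answer.

**Literature Review.** CCG goes back to Zeng and Zhao (2013), and Xu (2023) also studies it for robust bilevel problems. For a linear wait-and-see follower, the strongest lower bounds that we know of are $\Sigma_2^p$-hardness results for an uncertain objective (Buchheim et al. 2021; Kis et al. 2025). Poss et al. (2026) classify robust linear problems, and Sugishita and Carvalho (2026) place multilevel linear problems in the polynomial hierarchy. Optimal solutions of linear programs with interval data are studied by Garajová and Hladík (2019). Bolte et al. (2024) prove geometric and computational hardness for bilevel problems whose data are already polynomial.

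The class $\exists\forall\mathbb R$ is the second level of the real polynomial hierarchy (Schaefer and Štefankovič 2024). Few natural problems are known to be complete at this level. They include an escape problem for linear dynamical systems (D'Costa et al. 2021) and, for the complementary class, the Hausdorff distance of semialgebraic sets (Jungeblut et al. 2022). Both take polynomials as input. The class was recently shown to lie in the counting hierarchy (Meiburg 2026; OpenAI 2026). It is not known to lie in the polynomial hierarchy.

**Contributions.** For optimistic problems with bounded continuous variables, we prove the following.

(i) Interval uncertainty in the follower's matrix makes the problem $\exists\forall\mathbb R$-complete, even if one only has to distinguish the optimal values 0 and 1.

(ii) With a certain follower matrix, which covers the linear model of Lefebvre and Thürauf (2026), the problem is $\exists\mathbb R^{\mathrm{NP}}$-complete for budgeted uncertainty and for polytopes of fixed dimension. Table 1 gives the full classification.

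(iii) We give instances on which CCG in rational arithmetic cannot terminate. With an uncertain follower matrix, this happens for every tolerance below one. With a certain matrix and budget one, it happens for tolerance zero.

Section 2 states the classification. Sections 3 and 4 prove it for an uncertain and a certain follower matrix, respectively. Section 5 derives the consequences for CCG, and Section 6 names the cases that remain open.

## 2. Problem Statement and Basic Properties

We consider the problem

$$\inf_{x\in X} Q(x),\qquad Q(x):=\sup_{u\in U}\xi(x,u),\qquad \xi(x,u):=c_x^\top x+\inf_{y\in S(x,u)}c_y^\top y,\tag{1}$$

where $S(x,u)$ is the set of optimal solutions of

$$\min_{y\in\mathbb R^{n_y}}\ d(u)^\top y\quad\text{s.t.}\quad C(u)x+D(u)y\ge b(u).\tag{2}$$

If (2) is infeasible, then $\xi(x,u)=+\infty$. We call $D$ the follower's matrix.

**Standing Assumption 1.** *The sets $X\subset\mathbb R^{n_x}$ and $U\subset\mathbb R^{n_u}$ are nonempty polytopes, the maps $b,C,d,D$ are affine, and all data are rational. The feasible sets of (2) are uniformly bounded over $X\times U$.*

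The uncertainty is *budgeted* (Bertsimas and Sim 2004) if each $u_k$ affects exactly one entry of $(b,C,d,D)$, different components affect different entries, and

$$U=\Big\{u:\ l\le u\le \mathbf 1,\ \sum_k|u_k|\le\Gamma\Big\},\qquad l\in\{-1,0\}^{n_u}.$$

*Interval uncertainty* is the case $\Gamma=n_u$. In both models, an uncertain coefficient occurs in a single inequality, so uncertain equations are not available. All other polytopes are given by explicit inequalities.

The *decision problem* asks, for a rational $\tau$, whether some $x\in X$ has $Q(x)\le\tau$. In the *gap problem*, a rational $\varepsilon>0$ is given as well. It is promised that the follower is always feasible and that, in a no-instance, $Q\ge\tau+\varepsilon$ on $X$.

The classes $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of sentences $\exists x\,\Phi(x)$ and $\exists x\,\forall p\,\Phi(x,p)$, respectively. Here, $x$ and $p$ are real vectors and $\Phi$ is a Boolean combination of polynomial inequalities with integer coefficients.

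A language $L$ belongs to $\exists\mathbb R^{\mathrm{NP}}$ if there are $L_1\in\exists\mathbb R$, $L_2\in\mathrm{coNP}$, and a polynomial $q$ with

$$w\in L\iff \exists z\in\{-1,1\}^{q(|w|)}:\ (w,z)\in L_1\cap L_2.\tag{3}$$

This is $\exists\mathbb R$ with a binary NP oracle in the sense of Hamm et al. (2025), since $z$ can list the queries, their answers, and certificates for the positive answers. The class contains $\exists\mathbb R$ and $\Sigma_2^p$.

**Table 1.** Classes for which Problem (1) is complete.

| Data that may be uncertain | Decision, intervals | Decision, budgeted | Gap, either model |
|---|---|---|---|
| $b,d$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| $b,d,C$ | $\Sigma_2^p$ | $\exists\mathbb R^{\mathrm{NP}}$ | $\Sigma_2^p$ |
| $b,d,C,D$ | $\exists\forall\mathbb R$ | $\exists\forall\mathbb R$ | $\exists\forall\mathbb R$ |

**Theorem 1 (Classification).** *Each problem in Table 1 is complete for the stated class. In the three rows, hardness already holds if only $b$, only $C$, or only $D$ is uncertain, respectively. It holds with an always feasible follower and, for budgeted uncertainty, with $\Gamma=1$.*

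*Moreover, for every fixed $n_u\ge1$, the decision problem with certain $D$, affine $b,C,d$, and an arbitrary polytope $U\subset\mathbb R^{n_u}$ is $\exists\mathbb R^{\mathrm{NP}}$-complete.*

The $\Sigma_2^p$ entries are in line with earlier work and serve as a baseline. We begin with the general upper bound.

**Proposition 1.** *The decision problem belongs to $\exists\forall\mathbb R$. For a given rational $x$, deciding $Q(x)>\tau$ belongs to $\exists\mathbb R$.*

*Proof.* Let $r=b(u)-C(u)x$. By strong duality, $\xi(x,u)\le\tau$ holds if and only if

$$D(u)y\ge r,\quad D(u)^\top\pi=d(u),\quad \pi\ge0,\quad d(u)^\top y\le r^\top\pi,\quad c_x^\top x+c_y^\top y\le\tau$$

has a solution. This system is linear in $(y,\pi)$, and its coefficients are polynomials of degree at most two in $(x,u)$. Thus, $Q(x)>\tau$ holds if and only if there are $u\in U$ and a Farkas certificate of its infeasibility. This is an existential formula in $x$, and both claims follow. □

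## 3. An Uncertain Follower Matrix

To evaluate a polynomial, one has to use the same number several times, whereas interval coefficients are chosen independently. We use the follower's optimality to tie them together. If two coefficients that should represent $v$ and $1-v$ sum to at least one, the follower can run an additional activity without loss. This activity lets her reduce the leader's cost to zero. Hence, the adversary gains only from consistent scenarios.

We first derive a normal form for real sentences, then construct the follower, and finally verify the construction.

### 3.1. A Normal Form.

A *strict formula* is built from atoms $q>0$ using $\wedge$ and $\vee$, where each $q$ is a term in the variables, the constant $1$, and $+,-,\times$. We use the following result.

**Theorem 2 (Schaefer and Štefankovič 2024, Corollaries 1.2 and 1.3; see also D'Costa et al. 2021).** *For strict formulas $\psi$,*

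*(i) deciding $\exists x\in[-1,1]^n\ \forall p\in[-1,1]^m:\neg\psi(x,p)$ is $\exists\forall\mathbb R$-complete;*

*(ii) deciding $\exists p\in[-1,1]^m:\psi(p)$ is $\exists\mathbb R$-complete.*

A *literal* in $v\in[0,1]^N$ is one of the functions $1$, $v_j$, or $1-v_j$. The next lemma uses the standard device of one variable per gate, together with an error tolerance.

**Lemma 1.** *Given a strict formula $\psi(x,p)$, one can construct in polynomial time functions*

$$h_i(x,v)=\ell_i(x)+\sum_{\mu\in M_i}\lambda_{\mu,1}(v)\,\lambda_{\mu,2}(v),\qquad i\in I,\quad v\in[0,1]^N.$$

*Here, the index sets $M_i$ are disjoint, the $\lambda_{\mu,k}$ are literals, and the $\ell_i$ are affine with integer coefficients whose absolute values sum to at most an absolute constant $L\in\mathbb N$. For all $x\in[-1,1]^n$, the following holds.*

*(i) If $h_i(x,v)>0$ for all $i$, then $\psi(x,p)$ holds for $p=(2v_j-1)_{j\le m}$.*

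*(ii) If $\psi(x,p)$ holds for some $p\in[-1,1]^m$, then some $v\in[0,1]^N$ has $h_i(x,v)>0$ for all $i$.*

*Proof.* We build a circuit with inputs $x_i$, $p_j$, $1$ and gates $(G+G')/4$, $(G-G')/4$, $GG'/4$. Every term of $\psi$ is represented as $4^kG$ for a gate $G$, with $k$ at most the length of the term. This is done by induction. For a product, the new exponent is $k+k'+1$. Before a sum or difference, we equalize the exponents by repeatedly applying $G\mapsto G\cdot1/4$. The circuit has polynomial size and all its values lie in $[-1,1]$. After one more application, the gate of each atom has its value in $[-1/2,1/2]$.

Besides $p$, we introduce a variable $\delta$, a variable $\nu_G$ for each gate or input $G$, a variable $\eta_\chi$ for each subformula $\chi$, and a variable $\kappa_\chi$ for each disjunction. All of them range over $[-1,1]$. For an input $G$, let $\operatorname{op}_G$ be its value. For a gate, let $\operatorname{op}_G$ be its operation applied to the $\nu$-variables of its arguments. We impose $\eta_\psi>0$ and

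$$\begin{aligned}
&-\delta<\nu_G-\operatorname{op}_G<\delta &&\text{for all }G,\\
&\eta_\chi<\nu_G-2\delta &&\text{if $\chi$ is an atom with gate }G,\\
&\eta_\chi<\eta_{\chi'},\quad \eta_\chi<\eta_{\chi''} &&\text{if }\chi=\chi'\wedge\chi'',\\
&2\eta_\chi<(1+\kappa_\chi)\eta_{\chi'}+(1-\kappa_\chi)\eta_{\chi''} &&\text{if }\chi=\chi'\vee\chi''.
\end{aligned}$$

In any solution, $\nu_G$ is within $2\delta$ of the true value of $G$. Indeed, errors of at most $2\delta$ in both arguments change each of the three operations by at most $\delta$. By induction on subformulas, $\eta_\chi>0$ then implies $\chi$. Hence, $\psi(x,p)$ holds.

Conversely, let $\psi(x,p)$ hold and give each $\nu_G$ its true value. Define $m_\chi$ as the gate value at atoms, the minimum at conjunctions, and the maximum at disjunctions. Then $m_\psi>0$. Let $\kappa_\chi\in\{-1,1\}$ select an argument attaining the maximum. Set $\eta_\chi=m_\chi-3\delta|\chi|$, where $|\chi|$ is the number of nodes of $\chi$. This is a solution for all small $\delta>0$.

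Finally, we write each variable other than $x$ as $2v_j-1$, starting with $p$, and clear denominators. Each inequality then has a bounded number of terms with bounded integer coefficients. It is the sum of an affine function of $x$ and a quadratic function of $v$. Negative terms are removed by

$$-v_j=(1-v_j)\cdot1-1,\qquad -v_jv_k=(1-v_j)v_k+(1-v_k)\cdot1-1,$$

and positive integer coefficients are realized by repeating a product. □

### 3.2. The Follower's Problem.

Let $M=\bigcup_iM_i$, and let $A=M\times\{1,2\}$ be the set of occurrences of literals. Let $\mathcal F$ consist of all singletons $\{a\}\subseteq A$ and all pairs $\{a,a'\}$ with $\lambda_a=v_j$ and $\lambda_{a'}=1-v_j$ for some $j$.

A scenario $u$ has the components $u_a$ for $a\in A$, $\omega_\mu$ for $\mu\in M$, $\omega_0$, and $\gamma$. The follower's variables are $y=(s,z,w,t,g,e,\sigma)$. With the abbreviation $T_a=\sum_{F\ni a}t_F$, she solves

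$$\begin{aligned}
\max\quad&\sum_{a\in A}z_a+\sum_{\mu\in M}w_\mu+g-\sum_{F\in\mathcal F}t_F&&&&\text{(4a)}\\
\text{s.t.}\quad&z_a\le u_as_a,&&a\in A,&&\text{(4b)}\\
&s_{\mu,1}\le1+T_{\mu,1},\quad w_\mu\le z_{\mu,1},\quad s_{\mu,2}\le w_\mu+T_{\mu,2},&&\mu\in M,&&\text{(4c)}\\
&g\le\ell_i(x)+\sum_{\mu\in M_i}z_{\mu,2},&&i\in I,&&\text{(4d)}\\
&g\le\omega_0e,\quad w_\mu\le\omega_\mu e,&&\mu\in M,&&\text{(4e)}\\
&g-2\sum_{F\in\mathcal F}t_F\le\gamma\sigma,&&&&\text{(4f)}\\
&s,z,w\ge0,\quad 0\le t,e,\sigma\le1,\quad -L\le g\le1.&&&&\text{(4g)}
\end{aligned}$$

The leader chooses $x\in X=[-1,1]^n$ and pays $\sigma$.

Each component of the scenario is a single entry of $D$. All other data are integers bounded by an absolute constant. Setting $g=-L$ and all other variables to zero is feasible for every $x\in X$ and every real scenario. The feasible sets are uniformly bounded on bounded sets of scenarios. In particular, $0\le\xi\le1$.

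### 3.3. Correctness.

Write $u_a^+=\max\{u_a,0\}$. Let $v_j(u)$ be the largest $u_a^+$ with $\lambda_a=v_j$, or zero if there is no such $a$. We first show that every scenario that harms the leader yields a solution of the system in Lemma 1.

**Lemma 2.** *Let $x\in X$ and let $u$ be any real scenario with $\xi(x,u)>0$. Then $v(u)\in[0,1]^N$ and $h_i(x,v(u))>0$ for all $i$.*

*Proof.* Fix an optimal solution of (4). Suppose that $\sum_{a\in F}u_a^+\ge1$ for some $F\in\mathcal F$, and let $\theta=1-t_F$. We raise $t_F$ to one. For each $a\in F$ with $u_a>0$, we raise $s_a$ by $\theta$ and $z_a$ by $u_a\theta$. This preserves (4b)–(4e) and (4g), and it changes the objective by

$$\theta\Big(\sum_{a\in F}u_a^+-1\Big)\ge0.$$

Since $g\le1$ and $t_F=1$, Constraint (4f) now holds with $\sigma=0$. We obtain an optimal solution with $\sigma=0$, which contradicts $\xi(x,u)>0$.

Hence, $\sum_{a\in F}u_a^+<1$ for all $F\in\mathcal F$. By the definitions of $\mathcal F$ and $v=v(u)$, this gives $v\in[0,1]^N$ and $u_a^+\le\lambda_a(v)\le1$ for all $a$. From (4b) and (4c),

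$$z_{\mu,2}\le u_{\mu,2}^+\big(u_{\mu,1}^+(1+T_{\mu,1})+T_{\mu,2}\big)\le\lambda_{\mu,1}(v)\lambda_{\mu,2}(v)+T_{\mu,1}+T_{\mu,2}.$$

Every $F$ has at most two elements, so $\sum_aT_a\le2\sum_Ft_F$. Thus, (4d) yields

$$g-2\sum_Ft_F\le h_i(x,v)\qquad\text{for all }i.$$

If $h_i(x,v)\le0$ for some $i$, we can set $\sigma=0$ without affecting feasibility or optimality. This is again a contradiction. □

**Lemma 3.** *Let $x\in X$ and $v\in[0,1]^N$ satisfy $h_i(x,v)>0$ for all $i$. Then $\xi(x,u)=1$ for some $u\in[0,1]^{n_u}$.*

*Proof.* Set $u_a=(1-\theta)\lambda_a(v)$, where $\theta\in(0,1)$ is so small that

$$\gamma:=\min\Big\{1,\ \min_{i\in I}\Big(\ell_i(x)+\sum_{\mu\in M_i}u_{\mu,1}u_{\mu,2}\Big)\Big\}>0.$$

Set $\omega_0=\gamma$ and $\omega_\mu=u_{\mu,1}$. The point

$$t=0,\quad s_{\mu,1}=1,\quad z_{\mu,1}=w_\mu=s_{\mu,2}=u_{\mu,1},\quad z_{\mu,2}=u_{\mu,1}u_{\mu,2},\quad g=\gamma,\quad e=\sigma=1$$

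is feasible for (4). Let $H$ be its objective value.

Every feasible point satisfies $g\le\gamma$ and

$$w_\mu\le u_{\mu,1},\qquad z_{\mu,1}\le u_{\mu,1}(1+T_{\mu,1}),\qquad z_{\mu,2}\le u_{\mu,2}(u_{\mu,1}+T_{\mu,2}).$$

Since $\sum_{a\in F}u_a\le1-\theta$ for all $F$, its objective value is at most

$$H-(\gamma-g)+\sum_Ft_F\Big(\sum_{a\in F}u_a-1\Big)\le H-(\gamma-g)-\theta\sum_Ft_F.$$

Hence, every optimal solution has $t=0$ and $g=\gamma$. Constraint (4f) then forces $\sigma=1$. □

**Theorem 3 (Universality).** *Let $\psi$ be a strict formula, and let $U$ be any compact set containing $[0,1]^{n_u}$. For the follower (4) and every $x\in[-1,1]^n$, the supremum defining $Q(x)$ is attained and*

$$Q(x)=\begin{cases}1,&\text{if }\psi(x,p)\text{ holds for some }p\in[-1,1]^m,\\0,&\text{otherwise.}\end{cases}$$

*In particular, the gap problem with $\tau=0$ and $\varepsilon=1$ is $\exists\forall\mathbb R$-hard if only $D$ is uncertain, both for intervals and for budget $\Gamma=1$.*

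*Proof.* The first case follows from Lemma 1(ii) and Lemma 3. In the second case, Lemma 1(i) and Lemma 2 give $\xi(x,\cdot)=0$. Hardness for intervals follows from Theorem 2(i). For $\Gamma=1$, we multiply each uncertain coefficient by $n_u$ and note that $n_uU\supseteq[0,1]^{n_u}$. □

**Remark 1.** Neither the shape nor the relative size of the uncertainty set matters for this lower bound. After scaling, Theorem 3 also applies to Euclidean balls. Moreover, a term $u_ky_j$ can be replaced by $(K+u_k)y_j-Ky_j'$ with a copy $y_j'=y_j$. Hence, for any fixed $K\in\mathbb N$, all uncertain entries can be confined to $[K,K+1]$.

## 4. A Certain Follower Matrix

In this section, $D$ does not depend on $u$. For fixed $x$, the adversary's problem is then combinatorial, but she can still force the leader to solve polynomial equations. We prove the lower bounds first and the matching upper bounds second.

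### 4.1. Hardness.

A *max-circuit* computes values $y_j^*=G_j(y_1^*,\dots,y_{j-1}^*)$ for $j=1,\dots,N$. Each $G_j$ is the maximum of finitely many pieces of the form $a^\top y_{<j}+b_0(u)-C_0(u)x$, where $b_0$ and $C_0$ are affine. Minima and absolute values can be expressed in this way. The next lemma is a form of the weighting argument of Jeroslow (1985) and Sugishita and Carvalho (2025).

**Lemma 4.** *For a max-circuit, one can construct in polynomial time an always feasible follower with $\xi(x,u)=y_N^*$ on $X\times U$. Her constraints are certain variable bounds and one inequality per piece.*

*Proof.* Let $K\ge1$ bound $\|a\|_1$ for all pieces. If $R_0$ bounds all $|b_0(u)-C_0(u)x|$, then $R=R_0NK^N$ bounds all $|y_j^*|$. The follower minimizes $\sum_j(3K)^{-j}y_j$ subject to $y_j\ge G_j(y_{<j})$ and $|y_j|\le R$. The leader pays $y_N$.

For a feasible $y$, let $\rho_j=y_j-G_j(y_{<j})\ge0$. Each $G_j$ is $K$-Lipschitz in the maximum norm, so induction gives

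$$|y_j-y_j^*|\le\sum_{i\le j}K^{j-i}\rho_i,\qquad y_j-y_j^*\ge \rho_j-\sum_{i<j}K^{j-i}\rho_i.$$

Therefore,

$$\sum_j(3K)^{-j}(y_j-y_j^*)\ge\sum_i(3K)^{-i}\rho_i\Big(1-\sum_{k\ge1}3^{-k}\Big)=\frac12\sum_i(3K)^{-i}\rho_i.$$

Thus, $y^*$ is the unique optimal solution. □

Now let $x\in[1/2,2]^n$, and let $u=(\alpha_1,\dots,\alpha_n,\beta)$ range over a budgeted set with $\Gamma=1$. Our circuits depend on $u$ only through the gates $P_i=\alpha_ix_i$ and $B=\beta$. Hence, each uncertain coefficient occurs once in the follower's problem.

**Lemma 5.** *For an equation $x_ix_j=r$, where $r$ is a leader's variable or a constant, there is a max-circuit $V$ of constant size with $\max_{u\in U}V(x,u)=|x_ix_j-r|/2$.*

*Proof.* For $a\in[0,1]$, let $\Pi(a)=P_i-2\max\{0,1-B-a\}$. From $\alpha_i\le1-\beta$ and $0<x_i\le2$, we obtain

$$P_i\le ax_i+(1-\beta-a)x_i\le ax_i+2\max\{0,1-\beta-a\}.$$

Hence, $\Pi(a)\le ax_i$, with equality for $\alpha_i=a$ and $\beta=1-a$. The claim holds for

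$$V=\max\big\{\Pi(x_j/2)-r/2,\ \ \Pi(1-x_j/2)-x_i+r/2\big\}.\qquad\square$$

**Theorem 4.** *The decision problem is $\exists\mathbb R^{\mathrm{NP}}$-hard if only $C$ is uncertain, both for budgeted uncertainty with $\Gamma=1$ and for affine $C$ with $U=[0,1]$. The gap problem is $\Sigma_2^p$-hard if a single entry of $b$, or of $C$, is uncertain. In all cases, the follower is always feasible.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$ has a solution in $[1/2,2]^n$ (Abrahamsen et al. 2022).

Let $L$ be as in (3), and fix $w$. The reduction from $L_1$ maps each $z$ to such a system. By adding unused variables, we can assume that $n$ does not depend on $z$. For each of the $O(n^3)$ possible equations $E$, we construct a Boolean circuit $\Phi_E(z)$ that tells whether $E$ is present. We also construct a circuit $\Phi_0(z,z')$ such that $(w,z)\in L_2$ if and only if $\Phi_0(z,\cdot)$ is unsatisfiable.

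We represent true and false by $1$ and $-1$. The circuits extend to real inputs by reading $\neg,\wedge,\vee$ as $-,\min,\max$. Round the inputs to their signs, with zeros rounded arbitrarily. By induction, each gate with a nonzero value has the sign of its truth value at the rounded inputs. Moreover, each gate equals, up to sign, an input or the constant $1$.

The leader chooses $x\in[1/2,2]^n$ and $z\in[-1,1]^{q(|w|)}$. Following Sugishita and Carvalho (2025), we read $z'$ from the ternary digits of $\beta$:

$$\beta_1=B,\qquad\zeta_k=\min\{1,\max\{0,3\beta_k-1\}\},\qquad\beta_{k+1}=3\beta_k-2\zeta_k,\qquad z_k'=2\zeta_k-1.$$

Every binary vector $\zeta$ arises, namely for $\beta=\sum_k2\zeta_k3^{-k}\in[0,1]$.

Let $V_E$ be the absolute residual if $E$ is linear, and the circuit of Lemma 5 otherwise. By Lemma 4, we can realize

$$\xi=\max\Big\{0,\ \max_k(1-|z_k|),\ \max_E\min\{\Phi_E(z),V_E\},\ \Phi_0(z,z')\Big\}.$$

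Then $Q(x,z)\le0$ holds if and only if $z$ is a $\pm1$-vector, $x$ satisfies all equations present for $z$, and $\Phi_0(z,\cdot)$ is unsatisfiable. Such a pair exists if and only if $w\in L$.

The argument, including Lemma 5, also works for $U=[0,1]$ with $\beta=u$ and $\alpha_i=1-u$ for all $i$. To move $\beta$ from $b$ into $C$, we multiply it by a leader's variable that is fixed to one.

For $L\in\Sigma_2^p$, we omit $L_1$, $x$, $\alpha$, and the equations, so that only $\beta$ is uncertain. Let $w\notin L$. If $|z_k|\le1/2$ for some $k$, then $Q(z)\ge1/2$. Otherwise, the adversary encodes an assignment satisfying $\Phi_0(\operatorname{sign}z,\cdot)$, which gives $\Phi_0(z,z')\ge1/2$. Thus, the gap is at least $1/2$. □

### 4.2. Membership.

As in Buchheim (2023), we describe the follower's response by bases.

**Lemma 6.** *There are rational systems $\mathcal P_\nu$ of weak and strict linear inequalities in $(x,r,d)$, indexed by strings $\nu$ of polynomial length and computable in polynomial time, with the following property. For $(x,u)\in X\times U$, we have $\xi(x,u)>\tau$ if and only if $(x,\,b(u)-C(u)x,\,d(u))$ solves some $\mathcal P_\nu$.*

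*Proof.* The follower is infeasible if and only if $\lambda^\top r>0$ for an extreme ray $\lambda$ of $\{\lambda\ge0:D^\top\lambda=0\}$. These rays have generators of polynomial size. Each string that encodes a vector of this cone gives one such system.

For a set $J$ of rows such that $D_J$ is square and nonsingular, let

$$y=D_J^{-1}r_J,\qquad\pi=D_J^{-\top}d,\qquad\pi'=D_J^{-\top}c_y.$$

Consider the conditions

$$Dy\ge r,\qquad\pi\ge0,\qquad\pi_i>0\ \text{ whenever }\pi_i'<0.\tag{5}$$

Suppose that they hold. For a feasible $y'$, let $s=D_Jy'-r_J\ge0$. Then $d^\top(y'-y)=\pi^\top s\ge0$. If equality holds, then $s_i=0$ whenever $\pi_i'<0$, so $c_y^\top(y'-y)=\pi'^\top s\ge0$. Hence, $\xi(x,u)=c_x^\top x+c_y^\top y$.

Conversely, if the follower is feasible, her feasible set is a polytope. Some basis $J$ is then primal and dual feasible for the objective $d+\theta c_y$ along a sequence $\theta\downarrow0$. This basis satisfies (5).

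The remaining systems therefore consist of (5) and $c_x^\top x+c_y^\top y>\tau$. Strings that encode neither a vector of the cone nor a basis receive an infeasible system. □

**Proposition 2.** *Let $D$ be certain and let $U$ be any polytope. For rational $x$, deciding $Q(x)>\tau$ belongs to NP. The gap problem belongs to $\Sigma_2^p$.*

*Proof.* For the first claim, we guess $\nu$ and solve a linear system in $u$.

Now let the follower always be feasible, and fix $u$. By (5), finitely many closed polyhedra cover $X$ such that $\xi(\cdot,u)$ is affine on each, with gradient $c_x-C_J(u)^\top D_J^{-\top}c_y$. The norms of these gradients are bounded by some $\Lambda\ge1$ of polynomial encoding length, uniformly in $J$ and $u$. Since $X$ is convex, $Q$ is $\Lambda$-Lipschitz.

Every point of $X$ is within $\varepsilon/(2\Lambda)$ of a rational point of $X$ of polynomial size. To see this, write it as a convex combination of at most $n_x+1$ vertices and round the weights. We guess such a point and verify $Q(x)\le\tau+\varepsilon/2$ in coNP. □

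For the exact problem, $x$ may be irrational and cannot be passed to an NP oracle. We pass on the signs of certain linear forms instead. The following lemma is in the spirit of Frank and Tardos (1987) and Fournier and Koiran (2000).

**Lemma 7.** *Let $m\in\mathbb R^N\setminus\{0\}$, let $H\ge1$ be an integer, and let $\mathcal A=\{a\in\mathbb Z^N:\|a\|_\infty\le H\}$. There are $m^1,\dots,m^k\in\mathbb Z^N$ with $k\le N$ and $\|m^i\|_\infty\le N!\,H^N$ such that*

*(i) $m=\sum_i\lambda_im^i$ for some $\lambda_1,\dots,\lambda_k>0$;*

*(ii) there are no $a\in\mathcal A$ and $i,j$ with $a^\top m^i>0>a^\top m^j$.*

*Any vectors with these two properties satisfy $\operatorname{sign}(a^\top m)=\operatorname{sign}(a^\top\sum_im^i)$ for all $a\in\mathcal A$.*

*Proof.* The cone $\{m':a^\top m'\ge0\text{ for all }a\in\mathcal A\text{ with }a^\top m\ge0\}$ contains $m$ and lies in an orthant. By Carathéodory's theorem, $m$ is a positive combination of at most $N$ of its extreme rays. Cramer's rule gives integer generators of the stated size. Property (ii) holds because $a$ or $-a$ defines an inequality of the cone. The last claim is immediate from (i) and (ii). □

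**Theorem 5.** *Let $D$ be certain. The decision problem belongs to $\exists\mathbb R^{\mathrm{NP}}$ if $n_u$ is fixed or the uncertainty is budgeted. It belongs to $\Sigma_2^p$ for interval uncertainty, and also if $C$ is certain.*

*Proof.* Fix the sign vector of $x$. We first express the existence of a scenario solving $\mathcal P_\nu$ by a linear system $A_\nu(x)w\ge a_\nu(x)$ with a bounded solution set. In each case, we require the strict inequalities to hold with slack at least $\theta$, where $\theta\in[0,1]$ is a new variable. A scenario then exists if and only if the system has a solution with $\theta>0$.

*Fixed dimension.* We take $w=(u,\theta)$. The augmented matrix $[A_\nu(x)\mid a_\nu(x)]$ has $n_u+2$ columns, and its entries are affine in $x$. Let $m(x)$ list the monomials of degree at most $n_u+2$.

*Budgeted uncertainty.* Put $x_0=1$. Let $j(k)$ be the column of $C$ affected by $u_k$, or $j(k)=0$ if $u_k$ affects $b$ or $d$. Components with $x_{j(k)}=0$ have no effect and are set to zero. For the others, we substitute $u_k=(w_k^+-w_k^-)/|x_{j(k)}|$ and describe $U$ by

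$$0\le w_k^+\le|x_{j(k)}|,\qquad0\le w_k^-\le|l_k|\,|x_{j(k)}|,\qquad\sum_k\frac{w_k^++w_k^-}{|x_{j(k)}|}\le\Gamma.\tag{6}$$

We have $u_kx_{j(k)}=\pm(w_k^+-w_k^-)$ with a known sign. Hence, $x$ occurs only in the last column of the augmented matrix, affinely, and in the budget row, through reciprocals. Let $m(x)$ list the quotients $x_i/x_j$ with $0\le i,j\le n_x$ and $x_j\ne0$.

*Intervals, or certain $C$.* For intervals, we use (6) without the budget row. If $C$ is certain, we use $w=(u,\theta)$ or, for a budgeted set, (6), whose budget row is then constant. Only the last column depends on $x$, and we let $m(x)=(1,x)$.

In every case, $m(x)$ has polynomial length and contains the entry $1$. Every minor of the augmented matrix is a positive multiple of $a^\top m(x)$ for an integer vector $a$. This vector is computable in polynomial time by expanding along the boundedly many rows and columns that depend on $x$. In particular, $\|a\|_\infty\le H$ for a common bound $H$ of polynomial encoding length.

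If the system has a solution with $\theta>0$, it has such a vertex. A vertex is specified by a set $J$ of rows with $\det A_J\ne0$. At the point specified by $J$, the slack of row $i$ is

$$-\det\begin{pmatrix}A_J&a_J\\A_i&a_i\end{pmatrix}\Big/\det A_J,$$

and $\theta$ is the slack of the row $\theta\ge0$. Thus, $Q(x)>\tau$ holds if and only if some pair $(\nu,J)$ passes a polynomial-time test. This test uses only the sign vector of $x$ and signs of forms $a^\top m(x)$ with $a\in\mathcal A$.

The binary certificate for a yes-instance consists of a sign vector and vectors $m^1,\dots,m^k$ of the size given in Lemma 7. We check three conditions.

1. Some $x\in X$ has the given signs and satisfies $m(x)=\sum_i\lambda_im^i$ for some $\lambda>0$.
2. Property (ii) of Lemma 7 holds.
3. No pair $(\nu,J)$ passes the test when $m(x)$ is replaced by $\sum_im^i$.

By Lemma 7, such a certificate exists if and only if some $x\in X$ has $Q(x)\le\tau$. The first condition is in $\exists\mathbb R$, and the other two are in coNP. This is the form (3). If $m(x)=(1,x)$, the first condition is a linear feasibility problem, and we obtain membership in $\Sigma_2^p$. □

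*Proof of Theorem 1.* The gap problem is a restriction of the decision problem. The last row of Table 1 therefore follows from Proposition 1 and Theorem 3. The first two rows and the statement for fixed $n_u$ follow from Theorem 4, Proposition 2, and Theorem 5. □

## 5. Consequences for Column-and-Constraint Generation

Algorithm 1 of Lefebvre and Thürauf (2026) alternates between two steps. A master problem over finitely many scenarios gives a lower bound and a decision $x^t$. The adversarial subproblem then gives the upper bound $Q(x^t)$ and a new scenario. With an uncertain follower matrix, this scheme meets three obstacles. The last two do not depend on any complexity assumption.

**Corollary 1.** *Consider interval uncertainty in $D$ only, with an always feasible follower and attained worst cases.*

*(i) For a given rational $x$, distinguishing $Q(x)=1$ from $Q(x)=0$ is $\exists\mathbb R$-complete.*

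*(ii) For every $k$, there is an instance of size polynomial in $k$ with $Q\equiv1$ in which every rational scenario with $\xi(x,u)>0$ for some $x\in X$ has at least $2^{k-1}$ bits.*

*(iii) There is an instance with one leader's variable and optimal value 0 in which $Q(x)=1$ for every rational $x$. Hence, CCG with rational iterates does not terminate for any tolerance $\varepsilon<1$.*

*Proof.* Part (i) follows from Proposition 1, Theorem 2(ii), and Theorem 3.

For (ii), let $\psi$ state that $0<p_1<1/2$ and $0<p_{j+1}<p_j^2$ for $j<k$. This formula is satisfiable, so $Q\equiv1$. If $\xi(x,u)>0$, Lemmas 1 and 2 give

$$0<2v_k(u)-1<2^{-2^{k-1}}.$$

Since $v_k(u)$ is positive, it is a component of $u$. If it is rational, its denominator exceeds $2^{2^{k-1}}$.

For (iii), take $\psi(x)=(2x^2-1>0)\vee(1-2x^2>0)$. Then $Q$ vanishes exactly at $\pm1/\sqrt2$. All lower bounds are at most zero, and all upper bounds from rational iterates equal one. □

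With a certain follower matrix and objective, Theorem 5 of Lefebvre and Thürauf (2026) guarantees termination for every $\varepsilon>0$. The next example shows that no choice of rational scenarios extends this guarantee to $\varepsilon=0$.

**Example 1 (Optimal Values of Exponential Degree).** Let $k\ge2$ and $X=\{x\in[1/2,2]^k:x_1=2\}$. By Lemmas 4 and 5, an instance of polynomial size with certain $D$ and $d$ and budget $\Gamma=1$ has

$$Q(x)=x_k+k\rho(x),\qquad\rho(x):=\max_{i<k}|x_{i+1}^2-x_i|.$$

Let $x_i^*=2^{1/2^{i-1}}$. On $[1/2,2]$, the square root is 1-Lipschitz and $|x_{i+1}-\sqrt{x_i}|\le\rho(x)$. Thus, $|x_k-x_k^*|\le(k-1)\rho(x)$, and $Q(x)\ge x_k^*+\rho(x)$. Hence, $x^*$ is the unique solution. By Eisenstein's criterion, the optimal value $x_k^*$ has algebraic degree $2^{k-1}$.

A mixed-integer linear or linear bilevel problem with rational data cannot have this optimal value. Therefore, no method whose lower bounds are optimal values of such problems can close the gap in finitely many steps.

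## 6. Conclusion

For a linear wait-and-see follower, the position of the uncertain coefficients determines the complexity. Interval uncertainty outside the follower's matrix leaves the problem in $\Sigma_2^p$. A budget on the coefficients of the leader's variables makes exact solution $\exists\mathbb R^{\mathrm{NP}}$-complete, while approximation with an always feasible follower stays in $\Sigma_2^p$. Intervals in the follower's matrix make even approximation $\exists\forall\mathbb R$-complete. In the last two cases, an exact polynomial-time reformulation as any problem in the polynomial hierarchy would place $\exists\mathbb R$ or $\exists\forall\mathbb R$, respectively, in that hierarchy.

We have not determined the exact class for certain $D$, uncertain $C$, and general polytopes of unbounded dimension. That problem is $\exists\mathbb R^{\mathrm{NP}}$-hard and belongs to $\exists\forall\mathbb R$. Pessimistic and mixed-integer followers are not covered by our classification either.
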